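# Endogenous Token Prices and the Unraveling of Security Runway

Claude

*Autonomous unpublished manuscript*

## Abstract

A proof-of-stake protocol whose fees do not cover its security pays the difference in its own token. The value of that token depends, in turn, on the chain staying secure. We add rational token pricing to the runway model of Penna and Schneider, keeping its myopic validators and lognormal demand. Holders are risk neutral, there are no bubbles, and a security failure is permanent and leaves a market capitalization $\omega$. Let $\Delta$ be the period length and $\eta=\sqrt\Delta+\omega$.

We prove that, as $\eta\to0$, every fixed reserve loses its entire runway. A chain that starts in deficit fails after a time that tends to zero in probability, uniformly over all adaptive reserve policies and all equilibria. This remains true if the token provides services to its holders and the supply ceiling grows at a fixed exponential rate.

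When the token provides no services during deficits, we find the exact rate at which the reserve must grow. For $\omega=0$ and a viable chain in deficit, the largest initial circulating share compatible with security is $\Delta^{K/2+o(1)}$, where $K$ is an explicit function of demand. In contrast, a fixed reserve share suffices if it is sold once for a numeraire treasury that holders recover at failure.

## 1 Introduction

A young proof-of-stake chain often spends more on validators than it collects from users. It covers the gap by releasing tokens from a reserve. Penna and Schneider [1] ask how long this can last. For each token price and demand state, they compute the least reserve that sustains a target level of security. Their price is exogenous and their payout rule is fixed. They list the first restriction as a limitation and propose removing the second as future work.

The two restrictions are connected. An adaptive rule answers a fall in the price by releasing more tokens. That brings exhaustion closer, and holders who foresee exhaustion pay less for the token. The reserve is therefore backed by the same security that it is meant to buy. This leads to our question:

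> *When the token is priced by holders who understand the runway, how large must a reserve be for any payout policy to carry the chain through a deficit?*

One might expect a reserve worth about the expected future deficit to be enough. We show that the requirement instead diverges as periods become short and the value left after failure becomes small. Near failure the token is cheap and the reserve drains quickly. Anticipation of this drain moves the point of failure toward higher demand, and the argument repeats there. For a fixed reserve, the point of failure moves in the limit all the way to break-even demand.

**Our Contribution.** We work with myopic symmetric validators, lognormal demand, permanent failure, and risk-neutral pricing without bubbles. Payout and fee-retention rates may depend on the whole history, including the price. Write $\Delta$ for the period length, $\omega$ for the market capitalization at failure, and $\eta=\sqrt\Delta+\omega$. All results concern $\eta\to0$ with the other primitives fixed.

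(i) We prove that a fixed reserve buys no runway in the limit (Theorem 5). Neither a service yield on the token nor a supply ceiling growing at a fixed exponential rate changes this. A chain in deficit keeps a nonvanishing value only if the ratio of total to circulating supply grows like a power of $1/\eta$. For a viable chain, some power suffices.

(ii) When the token has no service yield during deficits, we determine this power and the limiting value of the best equilibrium (Theorem 7). For $\omega=0$ this gives the reserve threshold with an endogenous price. It also shows that a chain failing from a deficit state still holds almost all of its supply in reserve on its last secure date.

(iii) We show that the divergence is caused by selling tokens as the need arises. A single initial sale into a numeraire treasury, recoverable at failure, requires a reserve share that does not depend on $\eta$ (Proposition 9).

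**Related Literature.** The closest work is [1], from which we take the validator game and the reserve mechanism. Pagnotta [2] determines price and security jointly for proof of work and exhibits feedback between them. Token prices are also endogenous in [3, 4, 5]. In particular, Kiayias, Lazos and Penna [4] identify a feedback loop that can force rewards to grow exponentially. Token issuance as a source of finance is studied in [6, 7]. Dong, Wang and Wu [8] study the survival of pure bubbles, which we exclude.

Our benchmark value comes from the exit problems of Dixit [9] and Leland [10]. In Leland's model, shareholders cover losses with no limit on dilution. Hillion and Vermaelen [11] document death spirals in securities that convert at a floating price. Krugman [12] shows how anticipation brings forward the exhaustion of a foreign-currency reserve. Issuance costs [13] and bargaining [14] are known reasons to raise cash in advance. Neither friction is present here.

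The formal continuum limit of our model is related to $u_t=uu_{xx}$, whose solutions have supports that do not expand [15, 16]. Our limiting boundary moves by a Hele-Shaw law; see [17] for such limits of the porous medium equation. Our comparison argument adapts the sliding method [18]. The proofs use no theorem from these four papers.

**Contribution Relative to the Literature.** Feedback between price and security is known. To our knowledge, earlier work does not show that it can eliminate the funding capacity of a bounded supply under every policy and in every equilibrium, nor does it give the resulting threshold. The threshold in [1] is a one-period condition at a given price. Ours determines when a positive price is possible at all.

## 2 Model

Dates $t=0,1,\dots$ are $\Delta$ units of time apart. Information is a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. It may contain signals unrelated to demand. We write $p_t$, $\xi_t$ and $\beta$ for the quantities called $Price_t$, $FeeMax_t$ and $Sec$ in [1]. Put $X_t=\log\xi_t$ and $W(x)=1+e^{2x}$. The letters $c,C$ denote positive constants independent of $\Delta$ and $\omega$.

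**Assumption 1 (Demand and holders).** Demand satisfies
$$X_{t+1}=X_t+\mu\Delta+\sigma\sqrt\Delta\,Z_{t+1},\qquad\sigma>0,$$
where $Z_{t+1}$ is standard normal and independent of $\mathcal F_t$. Holders are risk neutral with discount factor $\delta=e^{-r\Delta}$, where $r>\max\{0,2\mu+2\sigma^2\}$. While the chain is secure, circulating tokens provide a total service flow $y(X_t)\ge0$. The function $y$ is nondecreasing and locally Lipschitz, with $y+|y'|\le CW$.

The condition on $r$ makes the present value of fees finite. The case $y\equiv0$ is allowed. The token then has value because retained fees remove tokens from circulation.

### 2.1 Reserve Dynamics and Validator Rewards

The supply ceiling is $\bar S_t=e^{\pi\Delta t}$ for a fixed $\pi\ge0$. A hard cap corresponds to $\pi=0$. The reserve holds $R_t\ge0$ tokens, and $S_t=\bar S_t-R_t$ tokens circulate.

At date $t$ the protocol chooses a payout fraction $\rho_t\in[0,1]$ and a fee-retention share $\theta_t\in\Theta$, where $\Theta\subset(0,1)$ is nonempty and compact. The payout per unit of time, in the numeraire, is $q_t=\rho_tp_tR_t/\Delta$.

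Each of $N\ge2$ validators chooses $a_i\in[0,\xi_t/(N\beta)]$. With $s=\sum_ia_i$, validator $i$ earns
$$\Delta\Big[\frac{a_i}{s}\big((1-\theta_t)(\xi_t-\beta s)s+q_t\big)-\frac\kappa2a_i^2\Big],$$
and earns zero if $s=0$. Here $\beta,\kappa>0$. Validators maximize current payoff. By [1, Theorem 3], this game has a unique symmetric Nash equilibrium. Its security level is $s_t=\min\{\hat s,\xi_t/\beta\}$, where $\hat s$ is the positive root of
$$A_N(\theta_t)\hat s^2-(1-\theta_t)\xi_t\hat s=\frac{N-1}{N}q_t,\qquad A_N(\theta)=\frac{\kappa+(N+1)(1-\theta)\beta}{N}.\tag{1}$$

The *net inflow* to the reserve is $\nu_t=\theta_t(\xi_t-\beta s_t)s_t-q_t$. Newly minted tokens also enter the reserve, so
$$R_{t+1}=R_t+\frac{\Delta\nu_t}{p_t}+\bar S_{t+1}-\bar S_t.$$
With $\Delta=1$, $\pi=0$ and a constant policy, this is the reserve law of [1].

### 2.2 Token-Market Equilibrium

Fix a security target $\underline s>0$ and a salvage value $\omega\ge0$. The *failure date* $\tau$ is the first date with $p_t=0$ or $s_t<\underline s$. Dates $t<\tau$ are *secure*. Market capitalization is $M_t=p_tS_t$ for $t\le\tau$, and we set $M_t=0$ afterwards.

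**Definition 2 (Equilibrium).** An equilibrium is an adapted policy $(\theta_t,\rho_t)$ together with an adapted price $p_t\ge0$, such that $S_t>0$ for $t\le\tau$, each $M_t$ is integrable, and:

(i) $p_t=\Delta y(X_t)/S_{t+1}+\delta\,\mathbb E[p_{t+1}\mid\mathcal F_t]$ at secure dates;

(ii) $M_\tau=\omega$ if $\tau<\infty$;

(iii) $\delta^t\,\mathbb E M_t\to0$.

We write $M^*(x,R_0)$ for the supremum of $M_0$ over equilibria starting from $X_0=x$ and $R_0$.

Condition (iii) excludes bubbles. The policy is part of the equilibrium, so an upper bound on $M^*$ applies to every policy and every self-fulfilling belief.

We measure the reserve by its *depth* $k_t=\log(\bar S_t/S_t)\ge0$. In particular, $1-R_0=e^{-k_0}$. Since $S_{t+1}=S_t-\Delta\nu_t/p_t$, every secure date satisfies
$$M_t=\Delta\big(\nu_t+y(X_t)\big)+\delta\,\mathbb E[M_{t+1}\mid\mathcal F_t],\qquad k_{t+1}=k_t+\pi\Delta-\log\Big(1-\frac{\Delta\nu_t}{M_t}\Big).\tag{2}$$

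## 3 Static Equilibrium Analysis

The validator game enters the dynamic problem through the largest net inflow compatible with security. Let $x_c=\log(\beta\underline s)$ be the capacity cutoff, and let $\gamma_0(\theta)=(1-\theta)/A_N(\theta)<1/\beta$. Without a reserve payout, security equals $\gamma_0(\theta)\xi$.

**Lemma 3 (Best net inflow).** There is a strictly increasing, locally Lipschitz function $n:\mathbb R\to\mathbb R$ with the following properties.

(i) At secure dates, $X_t\ge x_c$ and $\nu_t\le n(X_t)$. For each $x\ge x_c$, some $\theta(x)\in\Theta$ and $0\le q(x)\le CW(x)$ give $s\ge\underline s$ and $\nu=n(x)$.

(ii) The limit $n(-\infty)$ is finite and negative, $|n|+|n'|\le CW$, and $n\ge cW$ for large $x$.

(iii) The zero $x_e$ of $n$ satisfies $x_c<x_e<\log(\underline s/\gamma_0(\theta))$ for every $\theta\in\Theta$.

*Proof.* Fix $\theta$ and put
$$\alpha_1=\frac{N-\theta}{N-1},\qquad\alpha_2=\frac{\kappa+\beta(N+1-2\theta)}{N-1}>\beta\alpha_1.$$
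By (1), the attainable security levels are $s\in[\gamma_0\xi,\xi/\beta]$. The least payout inducing $s$ gives net inflow $\alpha_1\xi s-\alpha_2s^2$. This is positive at $s=\gamma_0\xi$, where the payout is zero. Hence
$$\gamma:=\max\{\gamma_0,\alpha_1/(2\alpha_2)\}<\alpha_1/\alpha_2<1/\beta.$$
For $\xi\ge\beta\underline s$, the best secure level is $s=\max\{\underline s,\gamma\xi\}$. For all $x=\log\xi$, let $n_\theta(x)$ be $\alpha_1\xi s-\alpha_2s^2$ at this $s$. It is increasing and affine in $\xi$ up to $\underline s/\gamma$, and a positive multiple of $\xi^2$ beyond.

Set $n=\max_{\theta\in\Theta}n_\theta$, and let $\theta(x)$ be the smallest maximizer. Parts (i) and (ii) follow by compactness of $\Theta$. Finally, $n(x_c)<0$ because $\alpha_2>\beta\alpha_1$. At $\xi=\underline s/\gamma_0(\theta)$, a zero payout is secure and gives positive inflow. This proves (iii). ∎

We call $x_e$ the *break-even point*, $\{x<x_e\}$ the *deficit region*, and $d(x)=\max\{-n(x),0\}$ the *deficit*. The largest total flow to holders is $f=n+y$.

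**Example 4.** If $\Theta=\{\theta\}$, break-even demand is $\underline s\,(\kappa+\beta(N+1-2\theta))/(N-\theta)$. For the parameters in Figure 1 of [1], it is $20/19$. This lies between the capacity cutoff $0.8$ and the fee-only cutoff $1.12$.

## 4 Dynamic Security Runway

### 4.1 Value Before a Failure Boundary

Let $\lambda_-<0$ and $\lambda_+>2$ be the roots of $\sigma^2\lambda^2/2+\mu\lambda-r=0$. Define
$$G(x)=\int_0^\infty e^{-\lambda_+z}f(x+z)\,dz,\qquad U(x,b)=\frac2{\sigma^2}\int_b^xe^{\lambda_-(x-a)}G(a)\,da.\tag{3}$$
For $x\ge b$, $U(x,b)$ is the usual continuous-time present value of $f$, collected until log demand first falls to $b$.

The function $G$ is strictly increasing, and $G(x_e)>0$. We call $x$ *viable* if $x>x_c$ and $G(x)>0$. At a viable state, operating until demand falls somewhat further has positive present value. For $b\le x_e$ with $G(b)>0$, define
$$K(b)=\int_b^{x_e}\frac{d(a)}{G(a)}\,da.\tag{4}$$

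From now on,
$$\eta=\sqrt\Delta+\omega,\qquad L=\log(1/\eta).$$
Limits are taken as $\eta\to0$, with no restriction on the relative sizes of $\Delta$ and $\omega$. The initial reserve may depend on them. All other primitives are fixed.

### 4.2 Unraveling

The first theorem identifies the order of the required depth for every service flow allowed by Assumption 1.

**Theorem 5 (A fixed reserve buys no runway).** Let Assumption 1 hold.

(i) For each $x<x_e$ there is $\zeta_0>0$ such that, if $k_0\le\zeta_0L$, then $M^*(x,R_0)\to0$ and
$$\sup_{\text{equilibria}}\mathbb P(\Delta\tau>u)\to0\qquad\text{for every }u>0.$$
In particular, this holds for every fixed $R_0<1$.

(ii) Let $b\in[x_c,x_e]$, $G(b)>0$ and $x>b$. If $\liminf k_0/L>K(b)$, then
$$\liminf M^*(x,R_0)\ge U(x,b)>0.$$

(iii) If $R_0\in(0,1)$ is fixed and $x>x_e$, then $M^*(x,R_0)\to U(x,x_e)$.

By (i) and (ii), depth of order $\log(1/\eta)$ is necessary and sufficient for a viable chain in deficit to retain value. Part (iii) shows that a profitable chain is affected too. With a fixed reserve, its best limiting value is that of a chain that fails at its first deficit.

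**Remark 6 (Scope).** The proof uses the capacity cutoff of [1]: below $x_c$, security is impossible at any price. The cutoff can be arbitrarily far below current demand. Its distance, the service flow and the demand drift affect the constants and how small $\eta$ must be, but not the conclusion of (i).

### 4.3 The Exact Threshold

Suppose now that $y=0$ on the deficit region, as it is when token value comes only from fees. Then $G(-\infty)<0$, so $G$ has a unique zero $x_*<x_e$. Because $G$ is locally Lipschitz, $K$ is a decreasing bijection from $(x_*,x_e]$ onto $[0,\infty)$. Put
$$B(\zeta)=\max\{x_c,K^{-1}(\zeta)\}.$$
For $\omega=0$, define the reserve threshold
$$SecureR_\Delta(x)=\inf\{R_0:\text{ some equilibrium starting from }(x,R_0)\text{ has }\tau>0\}.$$

**Theorem 7 (Reserve threshold with an endogenous price).** Let Assumption 1 hold, with $y=0$ on the deficit region.

(i) If $k_0/L\to\zeta\in(0,\infty)$, then
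$$M^*(x,R_0)\longrightarrow\begin{cases}U(x,B(\zeta)),&x>B(\zeta),\\0,&x\le B(\zeta).\end{cases}$$

(ii) If $\omega=0$ and $x<x_e$ is viable, then
$$1-SecureR_\Delta(x)=\Delta^{K(x)/2+o(1)}.$$

(iii) In the setting of (ii), fix $0<\zeta<K(x)$. For all sufficiently small $\Delta$ and in every equilibrium, almost surely every secure date with $X_t\le x$ satisfies $S_t/\bar S_t<\Delta^{\zeta/2}$.

The emission rate $\pi$ appears in none of these formulas. Part (iii) applies in particular to the last secure date. A chain that fails from such a state has almost its entire supply in reserve one period earlier.

**Remark 8 (Source of the logarithm).** The following calculation is heuristic and is not used in the proofs. Near a failure boundary $b(k)$, the dominant terms of (2) give
$$\tfrac{\sigma^2}{2}M_{xx}\approx d\,\partial_k\log M.$$
Suppose that $M$ is locally a function of $x-b(k)$. Integrating across the layer in which $M$ rises from order $\eta$ to order one gives $\frac{\sigma^2}{2}M_x\approx d\,|db/dk|\,L$. Outside the layer, (3) gives $\frac{\sigma^2}{2}M_x\approx G(b)$. Lowering the boundary by one unit therefore costs depth $Ld/G$, which explains (4).

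## 5 Selling in Advance: A Treasury Extension

Suppose that, just before date $0$, the protocol can sell reserve tokens at the equilibrium price. It invests the proceeds in the numeraire at rate $r$ and may later use them to buy tokens for the reserve. Holders receive the remaining balance at failure, in addition to $\omega$. The rest of the model is unchanged.

**Proposition 9 (A fixed share suffices with a treasury).** Let Assumption 1 hold, and let $b\in[x_c,x_e]$, $G(b)>0$ and $x>b$. Suppose that the reserve before the sale is a fixed share
$$R_0>\frac{d(x_c)}{d(x_c)+rU(x,b)}.$$
For all sufficiently small $\eta$, the extended model has an equilibrium that is secure until the first date with $X_t\le b$. The tokens circulating before the sale are worth at least $U(x,b)-o(1)$.

Under the assumptions of Theorem 7, with $b<x_e$, a native-token reserve attains this value only if $1-R_0\le\eta^{K(b)-o(1)}$. Both arrangements sell tokens at fair prices and without transaction costs. The treasury avoids having to sell near failure.

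## 6 Conclusion and Future Work

With rational pricing, the capacity of a native-token reserve depends on how far the token can fall before the chain fails. In the model studied here, the relevant measure is reserve depth divided by $\log(1/\eta)$. No adaptive payout rule removes this factor, while an advance sale into a recoverable numeraire treasury does.

The results are asymptotic and the required depth diverges slowly. They are not a calibrated forecast for an existing chain. They also rely on permanent failure, the absence of bubbles, and validators who respond to current rewards.

Two questions remain open. If the token provides services during deficits, Theorem 5 gives the order of the required depth, but we have not determined its constant. If validators are patient, they may work now in return for deferred rewards, and such contracts might replace the treasury.

## References

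1. P. Penna and M. Schneider. Reserve depletion and security runway in proof-of-stake systems. arXiv:2606.03587, 2026.
2. E. Pagnotta. Decentralizing money: Bitcoin prices and blockchain security. *Review of Financial Studies* 35, 2022.
3. A. Kiayias, P. Lazos and J. C. Schlegel. Would Friedman burn your tokens? arXiv:2306.17025, 2023.
4. A. Kiayias, P. Lazos and P. Penna. Single-token vs two-token blockchain tokenomics. arXiv:2403.15429, 2024.
5. M. Perepelitsa. Proof-of-stake dynamics: The elusive price anchor and endogenous volatility harvesting. arXiv:2607.16622, 2026.
6. L. W. Cong, Y. Li and N. Wang. Token-based platform finance. *Journal of Financial Economics* 144, 2022.
7. S. Gryglewicz, S. Mayer and E. Morellec. Optimal financing with tokens. *Journal of Financial Economics* 142, 2021.
8. F. Dong, S. Wang and F. Wu. Who keeps a bubble alive? Skin in the game and the survival of rational bubbles. arXiv:2610.19496, 2026.
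9. A. Dixit. Entry and exit decisions under uncertainty. *Journal of Political Economy* 97, 1989.
10. H. Leland. Corporate debt value, bond covenants, and optimal capital structure. *Journal of Finance* 49, 1994.
11. P. Hillion and T. Vermaelen. Death spiral convertibles. *Journal of Financial Economics* 71, 2004.
12. P. Krugman. A model of balance-of-payments crises. *Journal of Money, Credit and Banking* 11, 1979.
13. J.-P. Décamps, T. Mariotti, J.-C. Rochet and S. Villeneuve. Free cash flow, issuance costs, and stock prices. *Journal of Finance* 66, 2011.
14. H. Ryu. Dilutive financing. Working paper, Duke University, 2024.
15. M. Ughi. A degenerate parabolic equation modelling the spread of an epidemic. *Annali di Matematica Pura ed Applicata* 143, 1986.
16. R. Dal Passo and S. Luckhaus. A degenerate diffusion problem not in divergence form. *Journal of Differential Equations* 69, 1987.
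17. I. Kim and N. Požár. Porous medium equation to Hele-Shaw flow with general initial density. arXiv:1509.06287, 2015.
18. H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Boletim da Sociedade Brasileira de Matemática* 22, 1991.

## A Probabilistic Setup

Write $h=\sqrt\Delta$ and $x'=x+\mu\Delta+\sigma hZ$, with $Z$ standard normal. Let
$$\mathcal L=\tfrac{\sigma^2}2\partial_x^2+\mu\partial_x-r=\tfrac{\sigma^2}2(\partial_x-\lambda_+)(\partial_x-\lambda_-).$$
We fix an auxiliary $\varepsilon\in(0,1/8)$ before letting $\eta\to0$, and constants may depend on it. Estimates are uniform over $x\ge x_c$ and over $b$ in a fixed compact interval. We abbreviate $W(x)$ to $W$.

Call $g$ *admissible* if it has a locally Lipschitz derivative, $g\ge cW$, and $|g|+|g'|+|g''|\le C(W+e^{-Cx})$ on $\mathbb R$. For such $g$, put
$$w(x,b)=\frac2{\sigma^2}\int_b^xe^{\lambda_-(x-a)}g(a)\,da.$$
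Differentiation gives
$$w_x=\frac{2g(x)}{\sigma^2}+\lambda_-w,\qquad w_b=-\frac{2g(b)}{\sigma^2}e^{\lambda_-(x-b)},\qquad\mathcal Lw=g'-\lambda_+g.\tag{5}$$
Thus $w_b$ is negative, and it is bounded on $x\ge x_c$. Moreover,
$$w\ge c\min\{x-b,1\}W\quad(x\ge b),\qquad w\le-c(b-x)\quad(x\le b).\tag{6}$$
We also use
$$G'-\lambda_+G=-f,\qquad\varepsilon(\lambda_+W-W')\ge c_1W,\qquad c_1:=\varepsilon(\lambda_+-2).\tag{7}$$

**Lemma 10 (One-period expansion).** Let $w=w(x,b)$ and $D=w(x',b)-w$. Then
$$|D|\le ChWe^{|Z|},\qquad|D-\sigma hw_xZ|\le C\Delta We^{|Z|}.\tag{8}$$
Let $F$ be convex, nondecreasing, 1-Lipschitz and differentiable at $w$, with $0\le F(u)\le1+u_+$. Then
$$\delta\,\mathbb EF(w+D)=F(w)+\Delta\big[F'(w)\mathcal Lw+r\big(wF'(w)-F(w)\big)\big]+\delta J+O(h^3W),\tag{9}$$
where $J=\mathbb E[F(w+D)-F(w)-F'(w)D]\ge0$. The event $|Z|>\log(1/h)$ contributes $O(h^3W)$ to $J$. Outside this event, $|D|\le ChW\log(1/h)$.

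*Proof.* The first three derivatives of $w(\cdot,b)$ at $x+u$ are bounded by $CW(x)e^{C|u|}$. Taylor's theorem gives (8), the last bound on $D$, and
$$\mathbb ED=\Delta(\mathcal Lw+rw)+O(h^3W).$$
Now use $\delta=1-r\Delta+O(\Delta^2)$ to obtain (9). The integrand of $J$ lies between $0$ and $|D|$. The tail estimate follows from (8) and the Gaussian tail bound. ∎

## B Postponed Proofs

Section B.1 bounds every equilibrium from above. Section B.2 constructs equilibria. The remaining sections combine these results.

### B.1 An Upper Bound for Every Equilibrium

Fix $b_1\le x_e-2\varepsilon$ with $G(b_1)>0$, and take
$$g(x)=G(x)+\varepsilon W(x)+\varepsilon e^{\Lambda(b_1-x)}.$$
The function $G$ is increasing, bounded below, and positive on a neighborhood of $b_1$. Hence $g$ is admissible for large $\Lambda$. By (5) and (7),
$$\mathcal Lw\le-f-c_1W,\qquad\text{and}\qquad G\le g\le G+2\varepsilon W\text{ on }[b_1,\infty).\tag{10}$$
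Let $\underline b=b_1$ if $b_1<x_c$, and $\underline b=x_c-1$ otherwise.

*The profile.* For a small $\varphi$ specified below, put $\ell=\log(1/\varphi)$ and define $F$ on $\mathbb R$ by
$$F'=\min\Big\{1,\frac{\log(F/\varphi)}{\ell}\Big\},\qquad F(0)=e\varphi.$$
Then $F>\varphi$, and $F$ is increasing and convex. As $\varphi\to0$, dominated convergence gives
$$\int_0^\infty(1-F')\,du=\int_{e\varphi}^1\frac{\log(1/z)}{\log(z/\varphi)}\,dz\to0.$$
Therefore, uniformly in $u$,
$$u-o(1)\le F(u)\le e\varphi+u_+,\qquad uF'(u)-F(u)\le o(1).\tag{11}$$

Put $Q=F'/(\ell F)$. Then $F''=Q$ where $F<1$, and $F''=0$ where $F>1$. It follows that
$$F''\le Q\le1/\varphi,\qquad|(\log Q)'|\le1/\varphi.\tag{12}$$
For any fixed $c>0$, we have $F'=1-o(1)$ on $[c,\infty)$. We also have $Q=o(1)$ on $(-\infty,-c]$. Indeed, $(\log F')'\ge1/(e\ell\varphi)$ on $u\le0$, so $Q(u)\le\varphi^{-1}\exp(u/(e\ell\varphi))$ there.

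We need one more inequality, valid for small $\varphi$:
$$F'/\ell\ge(1-F')(F-\varphi).\tag{13}$$
It is trivial if $F\ge1$. Otherwise it says $\log(F/\varphi)\ge\ell(F-\varphi)\log(1/F)$. If $F\ge\sqrt\varphi$, the left side is at least $\ell/2$ and the right side is at most $\ell/e$. If $F<\sqrt\varphi$, the left side is at least $(F-\varphi)/\sqrt\varphi\ge\ell^2(F-\varphi)$, which suffices.

*The barrier.* Define
$$\Phi(k,x)=F\big(w(x,b(k))\big)-\varphi+\psi(k),\qquad k\ge0.$$
The boundary $b(k)$ starts at $b(0)=x_e-\varepsilon$, decreases until it reaches $\underline b$, and then stays constant. We use two versions, where a dot denotes the derivative in $k$.

- *Sharp version*, for $y=0$ on the deficit region:
$$\varphi=\eta^{1-\varepsilon},\qquad\dot b=-\frac{g(b)}{(1-\varepsilon)\ell\,d(b)},\qquad\psi\equiv\varphi.$$
- *General version*, for any $y$, with constants $A_0,A_1$ chosen in the next proof:
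$$\varphi=\eta^{1/4},\qquad\dot b=-A_1/\ell,\qquad\psi(k)=\min\{\varphi,\varphi^2e^{A_0k}\}.$$

In both versions, $\Phi\ge\psi\ge\omega$ and $\Delta/\varphi=o(\psi)$. The function $\Phi$ is nondecreasing in $k$. On $x\ge x_c$ its Lipschitz constant in $k$ is $o(1)$.

**Lemma 11 (One-step improvement).** There is $c>0$ such that the following holds for small $\eta$. Suppose that $x\ge x_c$, $\nu\le n(x)$, $M>\max\{0,\Delta\nu\}$, and that $k,k^+\ge0$ satisfy
$$k^+=k-\log(1-\Delta\nu/M),\qquad M\le\Delta f(x)+\delta\,\mathbb E\Phi(k^+,x').$$
Then $M\le\Phi(k,x)-c\Delta$.

In addition, if $b(\bar k)=\underline b$, then $\Delta f(x)+\delta\,\mathbb E\Phi(\bar k,x')\le\Phi(\bar k,x)$ for all $x\ge x_c$.

*Proof.* Write $b=b(k^+)$, $w=w(x,b)$ and $\Phi^+=\Phi(k^+,x)$. Evaluate $F,F',Q$ at $w$. By (9), (10) and (11),
$$\Delta f+\delta\,\mathbb E\Phi(k^+,x')\le\Phi^++\Delta\big[f(1-F')-c_1F'W+o(W)\big]+J.\tag{14}$$
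Fix $0<z_0\le\min\{\varepsilon,x_c-\underline b\}/2$. In the sharp version, take it small enough that
$$\frac{\sigma^2}2w_x^2\le(1+\varepsilon)|w_b|\,g(b)\frac{d(x)}{d(b)}\qquad\text{when }|x-b|\le z_0.\tag{15}$$
This is possible uniformly for $b\in[\underline b,x_e-\varepsilon]$, because (5) gives $\sigma^2w_x^2/2=|w_b|g(b)$ at $x=b$.

*Case 1: $x\ge b+z_0$.* By (6), $w\ge cW$, so $F'=1-o(1)$. On $|Z|\le\log(1/h)$, we have $F''\le C/(\ell W)$ between $w$ and $w+D$. Hence $J=o(\Delta W)$, and the right side of (14) is at most $\Phi^+-c_1\Delta W/2$.

This proves the additional assertion, since $x_c\ge\underline b+z_0$. It also proves the main assertion if $k^+\le k$. If $k^+>k$, then $x>x_e$, so $\Phi(k,x)\ge cW$. The assertion is then immediate when $M\le\Phi(k,x)/2$. Otherwise $k^+-k=O(\Delta)$, so $\Phi^+\le\Phi(k,x)+o(\Delta)$, which suffices.

*Case 2: $x_c\le x<b+z_0$.* Here $W$ is bounded, $b\ge\underline b+z_0$, and
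$$d(x)\ge d_0:=d(x_e-\varepsilon/2)>0.$$
Since $h\log(1/h)=o(\varphi)$, Lemma 10 and (12) give
$$J\le\Delta Q\big(\tfrac{\sigma^2}2w_x^2+o(1)\big)+O(h^3).\tag{16}$$
Thus (14) implies $M\le\Phi^++C\Delta/\varphi=(1+o(1))\Phi^+$. Consequently,
$$k-k^+\ge\log\big(1+\Delta d(x)/M\big)\ge(1-o(1))\,\Delta d(x)/\Phi^+.$$
The last quantity is $o(1)$. Increase $k^+$ by this amount, and use the monotonicity of $\Phi$ and the convexity of $F$. This gives
$$\Phi(k,x)-\Phi^+\ge(1-o(1))\frac{\Delta d(x)}{\Phi^+}\Big(F'|w_b||\dot b(k^+)|+\dot\psi(k^+)\Big).\tag{17}$$
In the general version we require $A_1\ge2A_0(x_e-\underline b)$. Then $k^+\le\ell/(2A_0)$, so $\dot\psi=A_0\psi$ throughout the increment used in (17).

*Sharp version.* Here $f=-d(x)$, so the bracket in (14) is at most $-\min\{d_0,c_1\}+o(1)$. It remains to show that
$$J\le\Phi(k,x)-\Phi^++o(\Delta).$$
If $x\le b-z_0$, this follows from (16) and $Q=o(1)$. Otherwise, since $\Phi^+=F$, the right side of (17) equals
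$$(1-o(1))\,\Delta Q\,\frac{|w_b|\,g(b)\,d(x)}{(1-\varepsilon)d(b)}.$$
Now use (15), (16) and $1+\varepsilon<1/(1-\varepsilon)$.

*General version.* On the compact set $x\in[x_c,x_e]$, $b\in[\underline b,x_e]$, let $C_1$ bound both $f$ and $1+\sigma^2w_x^2/2$, and let $c_2=\min|w_b|$. Choose
$$A_0=\frac{2(C_1+c_1)}{d_0},\qquad A_1=2A_0\max\{1/c_2,\ x_e-\underline b\}.$$
We have $F'/\ell=QF\ge Q\Phi^+$. By (13), we also have $F'/\ell+\psi(k^+)\ge(1-F')\Phi^+$. Hence (17) gives
$$\Phi(k,x)-\Phi^+\ge\frac{\Delta d_0A_0}{2\Phi^+}\Big(\frac{2F'}\ell+\psi(k^+)\Big)\ge\Delta(C_1+c_1)(Q+1-F').$$
Together with (14) and (16), this yields $M\le\Phi(k,x)-(c_1-o(1))\Delta$. ∎

**Lemma 12 (Comparison).** For small $\eta$, every equilibrium satisfies $M_t\le\Phi(k_t,X_t)$ almost surely for all $t\le\tau$.

*Proof.* For $j\ge0$, let $\mathsf H(j)$ be the assertion that $M_t\le\Phi(k_t+j,X_t)$ almost surely for all $t\le\tau$. At $t=\tau$ the inequality always holds, since $\Phi\ge\omega$.

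Choose $\bar k$ with $b(\bar k)=\underline b$, and put $Y_t=(M_t-\Phi(\bar k,X_t))_+$. This vanishes for $t\ge\tau$. By (2) and the additional assertion of Lemma 11, $Y_t\le\delta\,\mathbb E[Y_{t+1}\mid\mathcal F_t]$. Therefore $\delta^t\mathbb EY_t\le\delta^T\mathbb EM_T\to0$ as $T\to\infty$. So $Y_t=0$, and $\mathsf H(\bar k)$ holds.

Assume $\mathsf H(j)$. At a secure date, $k_{t+1}$ is $\mathcal F_t$-measurable. By (2), Lemma 11 applies with $k=k_t+j+\pi\Delta$ and $k^+=k_{t+1}+j$. Hence
$$M_t\le\Phi(k_t+j+\pi\Delta,X_t)-c\Delta\le\Phi\big(k_t+(j-\Delta)_+,X_t\big).$$
The second inequality holds because the Lipschitz constant of $\Phi$ in $k$ is $o(1)$. Thus $\mathsf H(j)$ implies $\mathsf H((j-\Delta)_+)$. Finitely many steps give $\mathsf H(0)$. ∎

By Lemma 12 and (11),
$$b(k_t)\ge b_1\quad\Longrightarrow\quad M_t\le e\varphi+w(X_t,b_1)_+.\tag{18}$$
If, in addition, $t$ is secure and $X_t\le b_1$, then $M_t\le e\varphi$. For small $\eta$, (2) then gives
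$$k_{t+1}\le k_t-\frac{\Delta\,d(b_1)}{3\varphi}.\tag{19}$$

### B.2 Construction of Equilibria

Fix $b_0\in[x_c,x_e]$ with $G(b_0)>0$. By Lemma 3, $G\ge cW$ on $[b_0,\infty)$. For small $\varepsilon$, we can therefore choose an admissible $g$ that equals $G-\varepsilon W$ there. In this subsection $w$ refers to this $g$, so that
$$\mathcal Lw\ge-f+c_1W\qquad(x\ge b_0).\tag{20}$$

We also use a new profile. Let $F=0$ on $(-\infty,0]$, and let
$$F'(u)=\min\Big\{1,\ \varepsilon+(1-\varepsilon)\frac{\log(1+u/\eta)}L\Big\}\qquad(u>0).$$
This $F$ is convex, $F(u)\ge\varepsilon u_+$, and $F(u)\to u_+$ pointwise. On $(0,1-\eta)$ it has $F''(u)=(1-\varepsilon)/(L(u+\eta))$. For $u>0$,
$$0\le uF'(u)-F(u)\le\frac uL,\qquad1-F'(u)\le\frac1L\Big(\log\frac1{u+\eta}\Big)_+.\tag{21}$$

Let $I=[b_0,x_e+1]$ and $\alpha=\min_Ig/(2\sigma)$. For $b\in I$, define
$$m_0(x,b)=\begin{cases}\omega+F(\max\{w(x,b),\alpha h\}),&x>b,\\\omega,&x\le b,\end{cases}\qquad v(b)=\frac{(1-6\varepsilon)g(b)}{d(b)+\varepsilon}.$$
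By (6), $m_0\ge chW$ on $x>b$. For $x>b$ and $M\ge m_0(x,b)$, define the next boundary $b^+=b^+(x,b,M)$ by
$$\int_b^{b^+}\frac{da}{v(a)}=\frac{\Delta\,d(x)}{LM}.\tag{22}$$
The boundary moves only if $b<x<x_e$, and then by $O(h/L)$. It therefore stays in $I$. Finally, define
$$(\mathcal Tm)(x,b)=\begin{cases}\Delta f(x)+\delta\,\mathbb E\,m\big(x',b^+(x,b,m(x,b))\big),&x>b,\\\omega,&x\le b.\end{cases}$$

**Lemma 13 (Lower barrier).** For small $\eta$, $m_0\le\mathcal Tm_0$.

*Proof.* Fix $x>b$. Write $m=m_0(x,b)$, $b^+=b^+(x,b,m)$, $w=w(x,b)$, $w^+=w(x,b^+)$ and $D=w(x',b^+)-w^+$. Then $0\le w-w^+=O(h/L)$. It suffices to prove that
$$\mathcal E:=\Delta f+\delta\omega+\delta\,\mathbb EF(w^++D)-m\ge0.$$
We use three regions, determined by a small constant $z_0$ and a large constant $C_0\ge\max\{\alpha,1/\varepsilon\}$. Both are fixed in Region 2.

*Region 1: $w\le C_0h$.* Here $x-b=O(h)$, so $\sigma w_x(x,b^+)\ge4\alpha-o(1)$. Also $m-\omega\le(\varepsilon+o(1))\max\{w,\alpha h\}$. With $u=w/h$, (8) and $F(z)\ge\varepsilon z_+$ give
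$$\mathcal E\ge\varepsilon h\big[\mathbb E(u+4\alpha Z)_+-\max\{u,\alpha\}-o(1)\big].$$
The expectation exceeds $u$, and it is at least $4\alpha/\sqrt{2\pi}>\alpha$. By compactness of $[0,C_0]$, the bracket is positive for small $\eta$.

In the other two regions, $m=\omega+F(w)$ and $w^+=(1-o(1))w$. Apply (9) at $b^+$, together with (20) and (21). Since $(1-\delta)\omega=o(\Delta)$, we get
$$\mathcal E\ge\Delta\big[f(1-F'(w^+))+c_1\varepsilon W-o(W)\big]+\delta J-F'(w)(w-w^+).\tag{23}$$

*Region 2: $w>C_0h$ and $x-b\le z_0$.* Put $\Gamma=2g(b)^2/\sigma^2$. Choose $z_0$ so that, for small $\eta$, we have $w\le1/2$ and $\sigma^2w_x(x,b^+)^2/2\ge(1-\varepsilon)\Gamma$. By (8), we can then choose $C_0$ so large that
$$\mathbb E\big[D^2;\,|D|\le\varepsilon w^+\big]\ge(1-\varepsilon)\Delta\sigma^2w_x(x,b^+)^2.$$
Within distance $\varepsilon w^+$ of $w^+$, we have $F''\ge(1-\varepsilon)^2/(L(w+\eta))$. The integrand of $J$ is nonnegative, so
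$$\delta J\ge\frac{\delta(1-\varepsilon)^4\Gamma\Delta}{L(w+\eta)}\ge\frac{(1-4\varepsilon)\Gamma\Delta}{L(w+\eta)}.\tag{24}$$

Next, $b^+<x$ and $d(x)\le d(b)$. By (5) and (22),
$$w-w^+\le(1+o(1))\frac{(1-6\varepsilon)\Gamma\Delta}{Lm}.$$
By (21) and $\varepsilon\le F'\le1$, we have $m\ge(1-o(1))F'(w)(w+\omega)$. Since $h\le\varepsilon w$, we also have $w+\eta\le(1+\varepsilon)(w+\omega)$. Hence
$$F'(w)(w-w^+)\le\frac{(1-5\varepsilon)\Gamma\Delta}{L(w+\eta)}.\tag{25}$$
Insert (21), (24) and (25) into (23):
$$\frac{\mathcal E}{\Delta}\ge c_1\varepsilon-o(1)+\frac1L\Big[\frac{\varepsilon\Gamma}{w+\eta}-C\log\frac2{w+\eta}\Big].$$
The last bracket is bounded below by a constant. So $\mathcal E>0$ for small $\eta$.

*Region 3: $x-b>z_0$.* Here $w\ge cW$ and $m\ge c$. Thus $1-F'(w^+)=O(1/L)$ and $w-w^+=O(\Delta/L)$. Since $J\ge0$ and $|f|\le CW$, (23) gives $\mathcal E\ge(c_1\varepsilon-o(1))\Delta W>0$. ∎

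**Lemma 14 (Existence).** Let $x>b_0$. Suppose either that $\liminf k_0/L>K(b_0)$, or that $b_0=x_e$ and $R_0\in(0,1)$ is fixed. Then equilibria with $\tau>0$ exist for small $\eta$, and $\liminf M^*(x,R_0)\ge U(x,b_0)$.

*Proof.* *Step 1: an exact price function.* Consider the Borel functions $m$ with $m_0\le m\le\bar CW$ that are nonincreasing and right-continuous in $b$. Assumption 1 gives $\delta\,\mathbb EW(x')\le e^{-c\Delta}W(x)$. For a large constant $\bar C$, the class therefore contains $m_0$, and $\mathcal T$ preserves the upper bound.

The function $b^+$ is continuous, nondecreasing in $b$, and nonincreasing in $M$. So $\mathcal T$ preserves order. By Lemma 13 and dominated convergence, it maps the class into itself. Hence $m_j=\mathcal T^jm_0$ increases to a limit $m_\infty$. A nonincreasing function is right-continuous exactly when it is lower semicontinuous, so $m_\infty$ belongs to the class.

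For fixed $x>b$, the points $b_j^+=b^+(x,b,m_j(x,b))$ decrease to $b^+_\infty=b^+(x,b,m_\infty(x,b))$. For $i\le j$,
$$m_i(x',b_j^+)\le m_j(x',b_j^+)\le m_\infty(x',b_\infty^+).$$
Let $j\to\infty$, using right-continuity, and then let $i\to\infty$. The middle term converges to the right-hand term. Dominated convergence now gives $m_\infty=\mathcal Tm_\infty$.

*Step 2: the equilibrium.* Starting from $b_0$, set $M_t=m_\infty(X_t,b_t)$ and $p_t=M_t/S_t$. While $X_t>b_t$, use the policy of Lemma 3 that attains $\nu_t=n(X_t)$, and set $b_{t+1}=b^+(X_t,b_t,M_t)$. These dates are secure, since $X_t>b_0\ge x_c$.

At the first date with $X_t\le b_t$, pay nothing from the reserve. We always have $b_t\le x_e+o(1)$, so by Lemma 3(iii) this date is the failure date. There $M_t=\omega$. The fixed-point equation is the pricing equation in (2), and $M_t\le\bar CW(X_t)$ gives the no-bubble condition.

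*Step 3: feasibility.* At secure dates, $M_t\ge chW(X_t)>\Delta n(X_t)$, so $S_{t+1}>0$. By (2), (22) and $\log(1+u)\le u$,
$$k_t\ge k_0-L\int_{b_0}^{b_t}\frac{da}{v(a)}.$$
As $\varepsilon\to0$, $\int_{b_0}^{x_e}da/v(a)\to K(b_0)$. Under the first hypothesis, therefore, $k_t\ge1$ for small $\varepsilon$ and $\eta$. Under the second, the boundary never moves and $k_t\ge k_0>0$. In both cases,
$$p_tR_t=M_t(e^{k_t}-1)\ge chW(X_t)\ge\Delta q(X_t),$$
so $\rho_t\le1$.

Finally, $M_0\ge m_0(x,b_0)\to w(x,b_0)$, and $w(x,b_0)\to U(x,b_0)$ as $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 5

(i) Choose $b_1\in(x,x_e)$ with $G(b_1)>0$, and use the general version of the upper barrier. For $k\le\varepsilon\ell/A_1$ we have $b(k)\ge b_1$. Set $\zeta_0=\varepsilon/(4A_1)$. If $k_0\le\zeta_0L$, then (18) gives $M_0\le e\varphi\to0$.

As long as the chain is secure and log demand has not exceeded $b_1$, depth falls as in (19). Depth is nonnegative, so this can last for at most $3\varphi\zeta_0L/d(b_1)+\Delta=o(1)$ units of time. The probability that log demand exceeds $b_1$ within that time tends to zero, and it does not depend on the equilibrium. This proves (i).

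(ii) This is Lemma 14 with $b_0=b$.

(iii) Lemma 14 with $b_0=x_e$ gives the lower bound. For the upper bound, take $b_1<x_e$ with $G(b_1)>0$. Since $k_0$ is fixed, $b(k_0)\ge b_1$ for small $\eta$ in the general version. So (18) gives $\limsup M^*\le w(x,b_1)$. Let $\varepsilon\to0$, using (10), and then let $b_1\uparrow x_e$. ∎

### B.4 Proof of Theorem 7

We use the sharp version of the upper barrier. Its boundary reaches $b_1$ at depth
$$(1-\varepsilon)^2L\int_{b_1}^{x_e-\varepsilon}\frac{d(a)}{g(a)}\,da.\tag{26}$$
By (10), the coefficient of $L$ tends to $K(b_1)$ as $\varepsilon\to0$.

(i) Take $b_1\in(x_*,B(\zeta))$. If $b_1<x_c$, then $b(k)\ge\underline b=b_1$ for every $k$. Otherwise $K(b_1)>\zeta$, and (26) gives $b(k_0)\ge b_1$ for small $\varepsilon$ and $\eta$. In either case, (18) gives $\limsup M^*\le w(x,b_1)_+$. Letting $\varepsilon\to0$ and then $b_1\uparrow B(\zeta)$ proves the upper bound. For $x>B(\zeta)$, the lower bound follows from Lemma 14 with $b_0\downarrow B(\zeta)$.

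(iii) Choose $b_1\in(x,x_e)$ with $K(b_1)>\zeta$. By (26), for small $\varepsilon$ we have $b(k)\ge b_1$ whenever $k\le\zeta L$. Put $x_1=(x+b_1)/2$ and
$$\chi(u)=\alpha_0(u-x)_+^2+w(u,b_1)_+.$$
For $u\in[x_c,x_1]$, the Gaussian tail bound gives $\mathbb E\,w(u',b_1)_+=O(h^3)$. Also $\mathbb E(u'-x)_+^2\le(u-x)_+^2+C\Delta$. Since $f(u)\le-d(x_1)<0$, we can fix $\alpha_0>0$ so small that, for small $\Delta$,
$$\Delta f(u)+\delta\,\mathbb E\chi(u')\le\chi(u)\qquad(x_c\le u\le x_1).\tag{27}$$

Let $Y_t=(M_t-\chi(X_t))_+$ at secure dates with $k_t\le\zeta L$, and let $Y_t=0$ otherwise. By (18), $Y_t\le e\varphi$. For small $\Delta$, (18) also gives $Y_t=0$ whenever $X_t>x_1$.

At a secure date with $k_t\le\zeta L$ and $X_t\le x_1$, (19) gives $k_{t+1}\le\zeta L$. Using (2), (27) and $\omega=0$, we conclude that $Y_t\le\delta\,\mathbb E[Y_{t+1}\mid\mathcal F_t]$ at every date. Since $Y$ is bounded and $\delta<1$, it vanishes.

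A secure date with $k_t\le\zeta L$ and $X_t\le x$ would thus have $M_t\le\chi(X_t)=0$, which is impossible. Since $e^{-\zeta L}=\Delta^{\zeta/2}$, this proves (iii).

(ii) For $\zeta<K(x)$, part (iii) at date $0$ gives $1-SecureR_\Delta(x)\le\Delta^{\zeta/2}$ for small $\Delta$. For $\zeta>K(x)$, choose a viable $b_0<x$ with $K(b_0)<\zeta$. Lemma 14 with $k_0=\zeta L$ then gives $1-SecureR_\Delta(x)\ge\Delta^{\zeta/2}$ for small $\Delta$. Let $\zeta\to K(x)$ from both sides. ∎

### B.5 Proof of Proposition 9

Let $\tau_b$ be the first date with $X_t\le b$, and put
$$V(x)=\mathbb E\Big[\sum_{t<\tau_b}\delta^t\Delta f(X_t)+\delta^{\tau_b}\omega\ \Big|\ X_0=x\Big].$$
Apply Lemma 13 with $b_0=b$. Since $m_0$ is nonincreasing in its second argument,
$$m_0(x,b)\le\Delta f(x)+\delta\,\mathbb E\,m_0(x',b)\qquad(x>b).$$
Iterating gives $V\ge m_0(\cdot,b)\ge0$. Letting $\eta\to0$ and then $\varepsilon\to0$, we obtain $\liminf V(x)\ge U(x,b)$.

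Raise a treasury $H=\Delta d(x_c)/(1-\delta)$, and spend $\Delta d(x_c)$ on token purchases at each secure date. Interest restores the balance to $H$ at the next date. Use the policy of Lemma 3 before $\tau_b$, and stop payouts at $\tau_b$. By Lemma 3(iii), $\tau_b$ is the failure date. The total net inflow is $n(X_t)+d(x_c)\ge0$, so depth never falls after the sale.

Set $M_t=H+V(X_t)$ for $t\le\tau_b$. Since $H=\Delta d(x_c)+\delta H$, this satisfies the pricing equation with the added purchases. It equals $H+\omega$ at failure. It also lies between $cW(X_t)$ and $CW(X_t)$, so there is no bubble.

The sale multiplies circulating supply by $1+H/V(x)$ and leaves the original tokens worth $V(x)$. The depth after the sale is bounded away from zero if $R_0$ exceeds $\limsup H/(H+V(x))$. This follows from the hypothesis, because $H\to d(x_c)/r$. Positivity of $S_t$ and the bound $\rho_t\le1$ then follow as in Step 3 of Lemma 14. ∎
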